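# A Sharp Cubic Lower Bound for Working Set Selection in Isotonic Support Vector Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klopfenstein and Vaiter solve linearly constrained Support Vector Regression (SVR) with a generalized Sequential Minimal Optimization (SMO) algorithm and leave its rate open. We ask how much a better choice of the updated variables could gain under their isotonic prior. For every dimension $p\ge3$ and all hyperparameters, we give data and a starting point from which every selection rule, even one that knows the solution, needs at least $\frac{p(p-1)^2}{12}\log\frac1\tau-O(1)$ iterations to reach the tolerance $\tau$. The constant $1/12$ is sharp as $p\to\infty$: the original maximal violation rule attains it on these data, however ties are broken. Both bounds extend, block by block, to all data whose responses are well separated relative to the hyperparameter $C$. We also obtain that, for the one-dimensional discrete Poisson equation with a nonnegative initial residual, Southwell's relaxation is asymptotically $12/\pi^2$ times as fast as Gauss–Seidel, and no ordering is asymptotically faster.

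## 1. Introduction

Decomposition methods for Support Vector Machines repeatedly minimize the dual objective over a few variables, called the working set. SMO [2] uses the smallest possible working sets, so that each update has a closed form. The remaining design choice is the rule that selects them.

**Generalized SMO.** Klopfenstein and Vaiter [1] extend SMO to linear SVR with linear constraints on the coefficients. Each constraint brings a multiplier, which is updated alone. Their algorithm selects the variables with the largest violation score. One of their three applications is isotonic regression, and their first open question is the convergence rate.

**Selection rules.** Rates are known for several rules without the added constraints [3, 4]. For general coordinate descent there are upper bounds for the greedy rule [5, 6] and lower bounds for particular rules, such as the cyclic one [7]. These results do not say whether another rule could be much faster on a given problem. That requires a bound over all sequences of updates, including adaptive and nonperiodic ones.

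**Relaxation on a path.** Under the isotonic prior, updating a multiplier averages two adjacent coefficients. The same operation appears in Hildreth's method [8], in Southwell's relaxation [9] and in gossip algorithms. Earlier work compares orderings that visit each variable once per sweep [10, 11, 12], optimizes independent random choices [13, 14], or bounds time-invariant averaging schemes [15]. To our knowledge, neither the best rate over all orderings nor the sharp rate of Southwell's rule was known on a path.

**Contributions.** We consider separated data (Definition 2.1), a condition that holds for any distinct responses when $C$ is small enough. The solution pools the coefficients into blocks. We start with the constraint multipliers at zero and the other dual variables at their optimal values.

- Every selection rule spends at least $q(q-1)^2/12$ iterations per factor $e$ of accuracy on each block of length $q\ge3$ (Theorem 3.3). Decreasing data give a single block of length $p$.
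- The rule of [1] spends at most $(1+O(q^{-1/24}))\,q^3/12$ (Theorem 3.6). On these problems it is therefore optimal among all rules, up to a factor that tends to one as the longest block grows. The general greedy bound of [6] is four times larger.
- On decreasing data, updating $s\le p/2$ multipliers jointly still requires at least of order $(p/s)^3$ iterations per factor $e$ (Proposition 3.4).

**Outline.** Section 2 recalls the algorithm and describes its behavior on separated data. Section 3 states the bounds, and Section 4 compares the usual rules. The proofs are in the appendices.

**Notations.** The vector $\mathbf e$ has all entries equal to one, $t_+=\max(t,0)$, and logarithms are natural. The letter $c$ denotes positive absolute constants. An additive $O(1)$ may depend on the problem and on the run, but not on the tolerance or the iteration count. We set
$$N(q)=\frac{q(q-1)^2}{12}.$$

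## 2. Isotonic Support Vector Regression

### 2.1. Previous work: the generalized SMO algorithm

As in the isotonic experiments of [1], the design matrix is the identity. Given $y\in\mathbb R^p$, $C>0$ and $\nu\in(0,1]$, the estimator solves
$$\min_{\beta_1\le\dots\le\beta_p,\ \beta_0,\ \epsilon\ge0}\ \frac12\|\beta\|^2+C\Big(\nu\epsilon+\frac1p\sum_{i=1}^p\big(|y_i-\beta_i-\beta_0|-\epsilon\big)_+\Big).\tag{ISVR-P}$$
The dual variable is $\theta=(\alpha,\alpha^*,\gamma)\in\mathbb R^p\times\mathbb R^p\times\mathbb R^{p-1}$. With $\gamma_0=\gamma_p=0$, it defines the coefficients and the *gaps*
$$\beta_i=\alpha_i^*-\alpha_i-\gamma_i+\gamma_{i-1},\qquad g_j=\beta_j-\beta_{j+1}.$$
The algorithm of [1] works on
$$\min\ f(\theta)=\tfrac12\|\beta\|^2+y^T(\alpha-\alpha^*)\quad\text{s.t.}\quad 0\le\alpha_i,\alpha_i^*\le\tfrac Cp,\quad \mathbf e^T\alpha=\mathbf e^T\alpha^*=\tfrac{C\nu}2,\quad\gamma\ge0.\tag{ISVR-D}$$
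The partial derivatives are $\nabla_{\alpha_i}f=-\nabla_{\alpha_i^*}f=y_i-\beta_i$ and $\nabla_{\gamma_j}f=-g_j$.

An *update* minimizes $f$ exactly, within the feasible set, over two coordinates of $\alpha$, two coordinates of $\alpha^*$, or one coordinate of $\gamma$. In the last case it reads
$$\gamma_j\leftarrow\max(\gamma_j+g_j/2,\,0).\tag{2.1}$$
The optimality score is $\Delta=\max(\Delta_1,\Delta_2,\Delta_3)$, where
$$\Delta_1=\max_{\alpha_j>0}\nabla_{\alpha_j}f-\min_{\alpha_i<C/p}\nabla_{\alpha_i}f,\qquad \Delta_3=\max_j g_j,$$
and $\Delta_2$ is the analogue of $\Delta_1$ for $\alpha^*$. The *maximal violation rule* of [1] updates variables that attain $\Delta$. For any sequence of updates, $K(\tau)$ denotes the first iteration at which $\Delta\le\tau$.

### 2.2. Separated data

**Definition 2.1.** The data are *separated* if $|y_i-y_j|>4C/p$ for all $i\ne j$.

For such data, define $\bar\alpha$ by distributing the mass $C\nu/2$ over the indices in increasing order of $y_i$, filling each coordinate to $C/p$ before moving to the next. Define $\bar\alpha^*$ in the same way with the decreasing order. Our starting point is
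$$\theta^0=(\bar\alpha,\bar\alpha^*,0).$$

The solution is given by the usual construction of isotonic regression [16]. Let $S_j=\sum_{i\le j}(\bar\alpha_i^*-\bar\alpha_i)$ for $0\le j\le p$, let $\hat S$ be the greatest convex minorant of $S$, and put $\bar\gamma=S-\hat S$. Two consecutive zeros $j<j'$ of $\bar\gamma$ delimit a *block* $B=\{j+1,\dots,j'\}$ of length $q_B=j'-j$. We write $\mathcal B$ for the set of blocks of length at least three.

**Proposition 2.2.** *Suppose that the data are separated.*

1. *The point $(\bar\alpha,\bar\alpha^*,\bar\gamma)$ solves (ISVR-D).*
2. *Along any sequence of updates from $\theta^0$, the vectors $\alpha,\alpha^*$ do not move and $\Delta_1,\Delta_2\le0$. The vector $\gamma$ is nondecreasing in time, $u=\bar\gamma-\gamma$ is nonnegative, and $g_j\ge0$ whenever $\gamma_j>0$.*
3. *Along such a sequence, $g_j\le0$ if $\bar\gamma_j=0$. If $\bar\gamma_j>0$, then $g_j=2u_j-u_{j-1}-u_{j+1}$ and (2.1) reads*
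$$u_j\leftarrow\min\Big(\bar\gamma_j,\frac{u_{j-1}+u_{j+1}}2\Big).$$
4. *From any feasible point with $\gamma=0$, the maximal violation rule reaches $\theta^0$ in at most $2p$ iterations.*

The proof is in Appendix A. The score $\Delta_3$ does not detect a positive multiplier whose constraint is slack. By part 2 this never occurs on our runs, so $\Delta$ measures the full violation of the optimality conditions. We do not use the convergence theorem of [1].

## 3. Number of iterations

### 3.1. Previous work: relaxation on a path

Proposition 2.2 leads to the following process inside each block.

**Definition 3.1.** Let $q\ge3$ and call $1,\dots,q-1$ the *sites*. Given $u\in\mathbb R^{q-1}$, put $u_0=u_q=0$ and $g_x=2u_x-u_{x-1}-u_{x+1}$. *Relaxing* the site $x$ replaces $u_x$ by $(u_{x-1}+u_{x+1})/2$. This adds $g_x/2$ to the gap of each neighboring site and sets $g_x$ to zero. A *run of length $q$* is a sequence of relaxations started from nonnegative gaps that are not all zero. It is *greedy* if it always relaxes a site with the largest gap.

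Here $u$ is the error and $g$ is the residual for the discrete Poisson equation, and a greedy run is Southwell's method. The error is recovered from the residual by
$$u_x=\sum_{x'}G(x,x')g_{x'},\qquad G(x,x')=\frac{\min(x,x')\,(q-\max(x,x'))}{q}.\tag{3.1}$$

A cyclic sweep has spectral radius $\cos^2(\pi/q)$ [10], so Gauss–Seidel needs about $q^3/\pi^2$ relaxations per factor $e$. For greedy runs, the bound of [6] contracts the objective gap by $1-\mu_1/L$ at each step. The coordinate curvature is $L=2$, and the strong convexity constant in the $\ell_1$ norm is $\mu_1=1/(\mathbf e^TG\mathbf e)=12/(q^3-q)$. The objective gap is quadratic in the error, so this guarantees about $q^3/3$ relaxations per factor $e$.

### 3.2. A lower bound for every selection rule

**Proposition 3.2.** *Let $q\ge3$ and $\lambda>0$, and suppose that $u^0_x\ge\lambda x(q-x)/2$ at every site. After any $k$ updates of the form $u_x\leftarrow\min(u^0_x,(u_{x-1}+u_{x+1})/2)$, started from $u^0$,*
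$$\sum_xg_x\ \ge\ \frac{\lambda q}2\,e^{-k/N(q)}.$$

This covers every run of Definition 3.1, because $u^0>0$ by (3.1) and a relaxation never increases $u$ when the gaps are nonnegative. It gives our first main result.

**Theorem 3.3.** *Suppose that the data are separated. There are numbers $\lambda_B>0$, depending only on the problem, such that every sequence of updates from $\theta^0$ satisfies*
$$K(\tau)\ \ge\ \sum_{B\in\mathcal B}N(q_B)\log\frac{\lambda_B}{2\tau}\qquad\text{for all }\tau>0.$$
*If moreover $p\ge3$ and $y_1>\dots>y_p$, then there is a single block, $\beta^{\rm opt}=0$, $\|\beta^0\|_\infty\le C/p$, and*
$$\|\beta^k-\beta^{\rm opt}\|_\infty\ge\frac{\nu C}{2p}\exp\Big(-\frac{12k}{p(p-1)^2}\Big),\qquad K(\tau)\ge\frac{p(p-1)^2}{12}\log\frac{\nu C}{p^2\tau}.$$

Both results are proved in Appendix B. The difficulty is that a rule can first build a large gap and then remove much of the error in one update, so the objective cannot be controlled step by step. We use instead the potential
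$$\sum_{j-i\ge2}(j-i-1)^2\log(\beta_i-\beta_j).$$
For any nonincreasing vector at which it is finite, one averaging lowers it by at most $p-2$. This follows from the two-point logarithmic Sobolev inequality of Gross [17].

A variant of the potential limits the gain from larger working sets. The proof is also in Appendix B.

**Proposition 3.4.** *Suppose that the data are separated and decreasing, and let $1\le s\le p-2$. Start from $\theta^0$, and let each iteration minimize $f$ exactly over at most $s$ coordinates of $\gamma$. Then*
$$K(\tau)\ge\frac{(p-s)^4-(p-s)^2}{24\,p\,s^3}\log\frac1\tau-O(1).$$

### 3.3. The maximal violation rule attains the bound

For a sufficiently large absolute constant $c$, put
$$\Lambda(q)=\frac{q^3}{12}\min\big(2,\ 1+c\,q^{-1/24}\big).$$

**Proposition 3.5.** *In every greedy run of length $q\ge3$, the largest gap after $k$ steps is at most $\exp(-k/\Lambda(q)+O(1))$.*

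**Theorem 3.6.** *Suppose that the data are separated. From any feasible point with $\gamma=0$, and however ties are broken, the maximal violation rule satisfies*
$$K(\tau)\le\sum_{B\in\mathcal B}\Lambda(q_B)\log\frac1\tau+O(1)\qquad\text{as }\tau\to0.$$

The proofs are in Appendix C. Since $\Lambda(q)/N(q)\to1$, the constant of Theorem 3.3 cannot be improved.

A relaxation is the toppling move of Zhang's sandpile [18]. We borrow its correspondence with the one-dimensional abelian sandpile from Fey-den Boer, Meester, Quant and Redig [19], a counting argument from Dhar [20], and the idea of following a marked grain from Sadhu and Dhar [21]. Those works add mass at random and keep the threshold fixed. Here no mass is added, the threshold decreases, and each avalanche starts at a largest gap.

We show that this last property forces the gaps to equalize. If an avalanche starts at a gap $m$, then most of its steps, on average over the run, relax a gap close to $2m$.

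## 4. Comparison of selection rules

Table 1 concerns decreasing separated data, the starting point $\theta^0$, and rules acting on $\gamma$. The rows for random rules describe the mean iterate. The best sampling probabilities for that criterion are proportional to $j(p-j)$.

**Table 1.** Iterations per factor $e$ of accuracy, divided by $p^3$, in the limit $p\to\infty$.

| Rule | Constant | Source |
|---|---|---|
| Uniform sampling (mean iterate) | $2/\pi^2$ | spectrum of the path |
| Best independent sampling (mean iterate) | $1/6$ | [13, 14] |
| Cyclic | $1/\pi^2$ | [10] |
| Maximal violation, earlier guarantee | at most $1/3$ | [6] |
| **Maximal violation** | $\mathbf{1/12}$ | Theorems 3.3 and 3.6 |
| **Any rule** | **at least** $\mathbf{1/12}$ | Theorem 3.3 |

## 5. Conclusion

No selection rule removes the cubic worst-case cost of the generalized SMO algorithm under the isotonic prior. For separated data with long blocks and the starting point $\theta^0$, no rule even improves the leading constant of the original one.

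The bound concerns exact updates on small working sets. It does not cover over-relaxation, or the pooling algorithm [16], which solves these instances directly. We also make no claim about arbitrary rules from other starting points. The rate for data that are not separated, where $\alpha$, $\alpha^*$ and $\gamma$ keep interacting, remains open.

## Appendix A. Proof of Proposition 2.2

When $\|\beta\|_\infty\le C/p$, separation implies that the numbers $y_i-\beta_i$ are ordered like the $y_i$. If also $(\alpha,\alpha^*)=(\bar\alpha,\bar\alpha^*)$, then $\Delta_1,\Delta_2\le0$. Since $f$ is strictly convex along each pair direction, pair updates then do nothing.

*Part 1.* At $(\bar\alpha,\bar\alpha^*,\bar\gamma)$ the coefficients are $\bar\beta_i=\hat S_i-\hat S_{i-1}$. They are the block averages of $\bar\alpha^*-\bar\alpha$, so $\|\bar\beta\|_\infty\le C/p$. Their gaps satisfy $\bar g_j\le0$, with equality where $\bar\gamma_j>0$. Together with $\Delta_1,\Delta_2\le0$, these are the optimality conditions.

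*Parts 2 and 3.* We argue by induction, adding the invariant $\|\beta\|_\infty\le C/p$. All invariants hold at $\theta^0$. Pair updates do nothing, and
$$g_j=\bar g_j+2u_j-u_{j-1}-u_{j+1}.$$
If $\bar\gamma_j=0$, then $u_j=0$ and so $g_j\le0$. If $\bar\gamma_j>0$, then $\bar g_j=0$ and (2.1) takes the stated form. In both cases $u$ stays nonnegative.

An update with $g_j\le0$ does nothing, because $g_j<0$ implies $\gamma_j=0$. An update with $g_j>0$ increases $\gamma_j$ and averages $\beta_j$ with $\beta_{j+1}$. It sets $g_j$ to zero and decreases no other gap, so the remaining invariants persist.

*Part 4.* While $\gamma=0$, we have $\|\beta\|_\infty\le C/p$ and $\Delta_3\le2C/p$. If $\alpha\ne\bar\alpha$, there are indices with $y_i<y_j$, $\alpha_i<C/p$ and $\alpha_j>0$, so $\Delta_1>2C/p$. The same holds for $\alpha^*$. Until $\theta^0$ is reached, the rule therefore selects a pair with violation above $2C/p$.

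Suppose that this pair is in $\alpha$. Then $i$ has the smallest response among the coordinates that are not full, and $j$ has the largest among those that are not empty. The unconstrained step $\Delta_1/2$ exceeds $C/p$, so the update fills $i$ or empties $j$. The set of responses between these two extremes thus loses an element. This happens at most $p$ times for $\alpha$, and likewise for $\alpha^*$. ∎

## Appendix B. Proof of the lower bounds

We use the two-point inequality of Gross [17]. For $a,b\ge0$ and $\mu=(a^2+b^2)/2>0$, with $0\log0=0$,
$$a^2\log\frac{a^2}\mu+b^2\log\frac{b^2}\mu\le(a-b)^2.\tag{B.1}$$
We also use the following fact. Let $\omega_i,D_i\ge0$ be two finite families with positive means $\bar\omega,\bar D$, and suppose that $D_i>0$ whenever $\omega_i>0$. Then
$$\sum_{\omega_i>0}\omega_i\log\frac{D_i}{\bar D}\le\sum_{\omega_i>0}\omega_i\log\frac{\omega_i}{\bar\omega}.\tag{B.2}$$
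Indeed, $\log t\le t-1$ bounds the difference of the two sides by $\sum_i(\bar\omega D_i/\bar D-\omega_i)=0$.

For a nonincreasing vector $z\in\mathbb R^q$, define
$$W(z)=\sum_{j-i\ge2}(j-i-1)^2\log(z_i-z_j).$$

**Lemma B.1.** *Suppose that $W(z)$ is finite. Replacing $z_x$ and $z_{x+1}$ by their mean keeps $z$ nonincreasing and lowers $W$ by at most $q-2$.*

*Proof.* The first claim is clear. The pair $(x,x+1)$ does not appear in $W$. Fix $j>x+1$ and put $a=j-x-1$ and $b=a-1$. The differences $D_1=z_x-z_j>0$ and $D_2=z_{x+1}-z_j$ have weights $a^2$ and $b^2$, and both are replaced by their mean $\bar D>0$. By (B.2) and (B.1), their contribution to $W$ drops by at most $(a-b)^2=1$. The case $j<x$ is symmetric, and there are $q-2$ indices $j$ in total. ∎

*Proof of Proposition 3.2.* Start from $\tilde u^0_x=\lambda x(q-x)/2$, whose gaps all equal $\lambda$, and relax the same sequence of sites. The gaps stay nonnegative, so $\tilde u\le\tilde u^0\le u^0$ at all times. By induction, $u\ge\tilde u$ at all times.

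The vector $z_i=\tilde u_i-\tilde u_{i-1}$ is nonincreasing, and relaxing $x$ averages $z_x$ with $z_{x+1}$. Moreover,
$$\sum_xg_x=u_1+u_{q-1}\ge\tilde u_1+\tilde u_{q-1}=z_1-z_q.\tag{B.3}$$
The total weight in $W$ is
$$\Omega=\sum_{d=2}^{q-1}(q-d)(d-1)^2=\frac{q(q-1)^2(q-2)}{12}=(q-2)N(q).$$
The number $e^{W/\Omega}$ is a weighted geometric mean of differences $z_i-z_j$, so it is at most $z_1-z_q$. By Lemma B.1, each step multiplies it by at least $e^{-1/N(q)}$.

Initially, $z_i-z_j=\lambda d\ge\frac{\lambda q}{q-1}(d-1)$ for $d=j-i$. A geometric mean is at least the harmonic mean with the same weights, and $\sum_d(q-d)(d-1)=q(q-1)(q-2)/6$. The initial value of $e^{W/\Omega}$ is therefore at least
$$\frac{\lambda q}{q-1}\cdot\frac{6\,\Omega}{q(q-1)(q-2)}=\frac{\lambda q}2.\qquad∎$$

*Proof of Theorem 3.3.* Number the multipliers inside a block $B\in\mathcal B$ from $1$ to $q_B-1$. Their optimal values are positive, so $\bar\gamma_x\ge\lambda_Bx(q_B-x)/2$ for some $\lambda_B>0$. By Proposition 2.2, we may apply Proposition 3.2 with $u^0=\bar\gamma$. After $k_B$ updates inside $B$, it gives
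$$\Delta\ge\frac{\lambda_B}2e^{-k_B/N(q_B)}.$$
Thus $\Delta\le\tau$ requires $k_B\ge N(q_B)\log(\lambda_B/(2\tau))$. Summing over the blocks proves the first claim.

For decreasing data, $S_j=\frac Cp\min(j,\nu p/2,p-j)$. Hence $\hat S=0$, $\beta^{\rm opt}=0$ and $\bar\gamma=S$. Since $\nu j(p-j)/p\le\min(j,\nu p/2,p-j)$, we can take $\lambda_B=2\nu C/p^2$. This gives the bound on $K(\tau)$, and also
$$2\|\beta^k\|_\infty\ge\beta^k_1-\beta^k_p=\sum_jg_j\ge\frac{\nu C}p\,e^{-k/N(p)}.\qquad∎$$

*Proof of Proposition 3.4.* Split a working set into maximal groups of consecutive indices. A group of $r$ multipliers involves $r+1$ coefficients, and different groups involve disjoint coefficients.

Replacing these coefficients by their mean makes the $r$ partial derivatives vanish. It replaces the concave sequence $u$ by its linear interpolation over the group, which preserves concavity and does not decrease $\gamma$. It is therefore the exact update. Interpolation preserves order, so the comparison (B.3) remains valid with $q=p$.

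Give the pair $i<j$ the weight $(j-i-s)_+^2$ in $W$. The total weight is $((p-s)^4-(p-s)^2)/12$, and pairs within one averaged group have weight zero. Fix an index outside the group, and let $\omega_0,\dots,\omega_r$ be the weights of its pairs with the group. We may assume that they are not all zero. Their square roots differ by at most $r$, so $(\omega_i-\omega_j)^2\le2r^2(\omega_i+\omega_j)$. By (B.2), the contribution of these pairs drops by at most
$$\sum_i\omega_i\log\frac{\omega_i}{\bar\omega}\le\frac1{\bar\omega}\sum_i(\omega_i-\bar\omega)^2=\frac1{(r+1)\bar\omega}\sum_{i<j}(\omega_i-\omega_j)^2\le2r^3.$$
Treating the groups one after another, an iteration lowers $W$ by at most $2ps^3$. We conclude as above. ∎

## Appendix C. Proof of Proposition 3.5 and Theorem 3.6

Fix a greedy run of length $q$. The *amount* of a step is the gap that it sets to zero. Every site has a neighboring site, so the gaps never all vanish and all amounts are positive.

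### C.1. A first bound

By (3.1),
$$\Phi:=\sum_xu_x=\sum_x\frac{x(q-x)}2\,g_x,\qquad\text{so}\qquad\max_xg_x\le\Phi\le\frac{q^3}{12}\max_xg_x.\tag{C.1}$$
A step lowers $\Phi$ by half its amount. Hence $\Phi_k\le\Phi_0e^{-6k/q^3}$, which gives the factor $2$ in $\Lambda(q)$. From now on we may assume that $q$ exceeds a large absolute constant.

The amounts tend to zero. A neighbor of a relaxed site has a positive gap, so it must eventually be relaxed too. Thus every site is relaxed at some time.

### C.2. Avalanches

Call a step a *record* if its amount is smaller than all earlier amounts and every site has already been relaxed. There are infinitely many records.

**Lemma C.1.** *Just before a record of amount $m$, all gaps lie in $\{0\}\cup(m/2,m]$, and at most one is zero.*

*Proof.* The gap of a site is the sum of the contributions received since its last relaxation. Each contribution exceeds $m/2$, and $m$ is the largest gap. So every site holds at most one contribution, which proves the first claim.

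Suppose that two sites $a<b$ have zero gaps. For each of the $b-a$ edges between them, the endpoint whose last relaxation is earlier holds a contribution from the other endpoint. Only the $b-a-1$ sites strictly between $a$ and $b$ can hold these contributions, a contradiction. ∎

Consider a state whose gaps lie in $\{0\}\cup[m/2,m]$, and a site $x$ with $g_x=m$. Call a site *vacant* if its gap is zero. Let $a<x<b$ be the nearest points that are vacant or belong to $\{0,q\}$. The elements of
$$R=\{0,\dots,b-x-1\}\times\{0,\dots,x-a-1\}$$
are called *nodes*. The node $(i,j)$ sits on the site $x+i-j$, so the nodes on one site form a diagonal of $R$.

Represent each nonzero gap by an *old chip* with that value, and add on $x$ a chip of value zero, the *seed*. The seed and the old chips between $a$ and $b$ are addressed to the first node on their site.

*Firing* $(i,j)$ consumes the two chips addressed to it and produces two chips whose value $H(i,j)$ is their mean. One moves right and is addressed to $(i+1,j)$. The other moves left and is addressed to $(i,j+1)$. A chip whose address is outside $R$ stays on its new site, or disappears if it reaches $0$ or $q$.

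An unfired node is *ready* when both its chips are present. An *avalanche* with *level* $m$ and *trigger* $x$ fires all nodes of $R$, each when it is ready. It has three properties.

- A chip addressed to $(i,j)$ appears only after $(i-1,j-1)$ has fired, if that node exists. So all chips on a site have the same address. A site holds two chips exactly when it has a ready node, and firing that node relaxes the site.
- We have $H(0,0)=m/2$, and by induction $m/2\le H<m$ on $R$.
- At the end, the site $a+b-x$ is vacant, and every other site in $[a,b]$ holds one new chip. In particular, if at most one site was vacant before, the same is true afterwards.

**Lemma C.2.** *From its first record on, a greedy run is a succession of avalanches with nonincreasing levels. At the start of each, at most one site is vacant.*

*Proof.* Start at a record of amount $m$, which fires $(0,0)$. By Lemma C.1 all old chips exceed $m/2$, so $H>m/2$ at every other node. Sites with a ready node then have gap above $m$, and all other sites have gap at most $m$. The run therefore completes the avalanche. If all gaps are now below $m$, the next step is a record.

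Otherwise a gap equal to $m$ remains outside $[a,b]$. At most one site was vacant, so by symmetry we may assume $b=q$. The sites below $a$ have gaps in $(m/2,m]$, and the others have gaps below $m$. The next step relaxes some $x'<a$ and starts a second avalanche of level $m$, whose nodes cover the sites $1,\dots,a$.

During this avalanche, ready sites have gap at least $m$. The only other sites that could be selected are those $x''<a$ that hold just their old chip, of value $m$. Suppose that such a site remains. On the side of the rectangle that leads from $(0,0)$ towards $x''$, the first unfired node lies strictly between $x'$ and $x''$. It is ready, with an old chip above $m/2$ and a new chip of at least $m/2$. Its gap exceeds $m$, so $x''$ is not selected.

The second avalanche is thus completed as well. All gaps are then below $m$, and the next step is a record. ∎

Number the avalanches $t=0,1,\dots$, with levels $m_t$ and triggers $x_t$. Chips keep their identity from one avalanche to the next. Write $m(v)$ for the level of the avalanche containing the node $v$. Let $V_T$ be the set of nodes of the first $T$ avalanches, and let $L_T=\log(m_0/m_T)$. Finally, let $E_t$ be the sum, over the nodes of avalanche $t$, of the squared difference of the two consumed values, divided by $m_t^2$.

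**Lemma C.3.** *We have*
$$T\le\sum_{t<T}E_t\le4qL_T+O(1)\le\frac{108\,|V_T|}{q^2}+O(1)\le27\,T+O(1).$$

*Proof.* The first node of avalanche $t$ consumes the values $m_t$ and $0$, so $E_t\ge1$.

Let $Q_t\in[m_t^2,qm_t^2]$ be the sum of the squared chip values at the start of avalanche $t$. Averaging two values lowers the sum of their squares by half their squared difference. Hence
$$E_t\le\frac{2(Q_t-Q_{t+1})}{m_t^2}\le2q\,\frac{Q_t-Q_{t+1}}{Q_t}\le2q\log\frac{Q_t}{Q_{t+1}},$$
and summation gives the second inequality.

Proposition 3.2 gives $L_T\le|V_T|/N(q)+O(1)$, and $N(q)\ge q^3/27$. This is the third inequality. The last one holds because an avalanche has at most $q^2/4$ nodes. ∎

### C.3. Typical triggers

Set
$$J=\lfloor q^{1/24}\rfloor,\qquad w=J^9,\qquad\rho=\lfloor q/J^7\rfloor,$$
and assume $J\ge68$. Call a site *central* if it lies in $[q/J,\,q-q/J]$. An index $t$ is *typical* if $x_t$ is central and the following hold.

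1. The trigger $x_s$ is central for some $t<s<t+J$.
2. $\sum_{t\le s<t+J}E_s\le J^2$.
3. $|x_{t''}-x_t|\le\rho/2$ for some $t+J\le t''<t+w$.
4. $\log(m_t/m_{t+w})\le1/J$.

**Lemma C.4.** *At most $cT/J+O(1)$ indices $t<T$ have a central trigger and are not typical.*

*Proof.* Indices with a central trigger that fail condition 1 are at least $J$ apart. By Lemma C.3, at most $J^{-1}\sum_{s<T+J}E_s\le27T/J+O(1)$ indices fail condition 2.

For condition 3, divide time into intervals of length $w$, and divide the sites into at most $5J^7$ cells of diameter at most $\rho/2$. In each interval and cell, only the last $J$ triggers can fail. This gives at most $5J^8(T/w+1)=5T/J+O(1)$ failures.

Finally, $\sum_{t<T}\log(m_t/m_{t+w})\le wL_{T+w}\le cwT/q+O(1)$. So at most $cJ^{10}T/q+O(1)$ indices fail condition 4, and $q\ge J^{24}$. ∎

### C.4. Two random walks

A *path* is an alternating sequence of chips and nodes in which each chip is consumed by the next node and each node produces the next chip. It contains at most $q$ nodes of any one avalanche. We use two random walks along paths of the fixed run.

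The *forward walk* goes from a chip to the node that consumes it, and then to one of the two produced chips, chosen uniformly. Its position is a simple random walk absorbed at $0$ and $q$. From the site $x$ it therefore visits at most $x(q-x)\le q^2/4$ nodes in expectation.

The *backward walk* goes from a chip to the node that produced it, and then to one of the two consumed chips, chosen uniformly. It ends at a *source*, meaning a seed or a chip present before avalanche $0$. The value of its current chip is a martingale.

Call a node $v$ *good* if $H(v)\ge(1-67/J)\,m(v)$. Let $\zeta_t$ be the expected number of nodes that the forward walk from the seed of avalanche $t$ visits before its first good node.

**Lemma C.5.** *If $t$ is typical, then $\zeta_t\le q^2/J$.*

*Proof.* **Step 1: some avalanche relaxes $x_t$ many times.** Let $n(x)$ count the relaxations of $x$ in avalanches $t,\dots,t+J-1$, with $n(0)=n(q)=0$. Counting chips shows that $2n(x)-n(x-1)-n(x+1)$ equals the number of seeds placed on $x$, minus one if $x$ is vacant at the start, plus one if it is vacant at the end.

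At most one site is vacant at the start, and $G(x_t,\cdot)$ is largest at $x_t$. With $s$ as in condition 1, formula (3.1) gives
$$n(x_t)\ge G(x_t,x_t)+G(x_t,x_s)-G(x_t,x_t)\ge q/J^2.$$
Hence some avalanche $t'$ with $t\le t'<t+J$ has $n'\ge q/J^3\ge4\rho$ nodes on $x_t$. They form the diagonal of a square
$$\{i_0,\dots,i_0+n'-1\}\times\{j_0,\dots,j_0+n'-1\}$$
contained in its rectangle.

**Step 2: a segment on which $H$ is almost constant.** For $\rho\le r\le n'-1-\rho$, the square contains the segment
$$\mathcal D_r=\{(i_0+r+h,\ j_0+r-h):|h|\le\rho\}.$$
Two consecutive nodes of a segment feed a common node of the square, and different pairs feed different nodes. There are at least $n'/2$ segments, and $E_{t'}\le J^2$. So on some segment $\mathcal D$, the squared consecutive differences of $H$ sum to at most $2J^5m_{t'}^2/q$. By Cauchy–Schwarz,
$$\max_{\mathcal D}H-\min_{\mathcal D}H\le\sqrt{4\rho J^5/q}\;m_{t'}\le\frac2J\,m_{t'}.\tag{C.2}$$

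**Step 3: nearby paths cross the segment.** Call the sites within distance $\rho$ of $x_t$ the *strip*. Consider a path from a chip present at the start of avalanche $t'$, possibly its seed, to a chip present at its end. We claim that if its chips stay in the strip, then it meets $\mathcal D$.

Let $\sigma$ be the common value of $i+j$ on $\mathcal D$. Every site of the strip carries a node of the square with $i+j\le\sigma$ and one with $i+j\ge\sigma$. The path therefore enters the rectangle. It enters at the first node on some site and leaves from the last node on some site. Since $i+j$ increases by one at each move, the path has a node with $i+j=\sigma$. That node lies in the strip, so it belongs to $\mathcal D$.

**Step 4: the segment is good.** Take $t''>t'$ from condition 3. Start the backward walk from the chip of value $m_{t''}$ that sits on $x_{t''}$ at the start of avalanche $t''$. Stop at the first chip that was produced by $\mathcal D$, is a seed, or was present before avalanche $t'$. This takes at most $wq$ moves.

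At a node $(i,j)$, label the chip coming from $(i-1,j)$ by $-1$ and the chip coming from $(i,j-1)$ by $+1$. Old chips and the seed take the unused labels. The labels chosen by the walk are independent fair signs. Each move changes the position by $\pm1$. After the first move, this change equals the label just chosen, unless the chosen chip comes from an earlier avalanche. That exception occurs at most once per avalanche.

The displacement thus differs from a sum of fair signs by at most $2w+1\le\rho/4$. The walk starts within $\rho/2$ of $x_t$. By Kolmogorov's inequality, it leaves the strip with probability at most
$$\frac{16wq}{\rho^2}\le\frac{64J^{23}}q\le\frac{64}J.$$
By Step 3, it can stop at a chip present before avalanche $t'$ only if it has left the strip. Such a chip has value at most $m_{t'}$, and seeds have value zero. The martingale property gives
$$m_{t''}\le\max_{\mathcal D}H+\frac{64}J\,m_{t'}.$$
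Condition 4 gives $m_{t''}\ge(1-1/J)\,m_{t'}$. Together with (C.2), this shows that every node of $\mathcal D$ is good.

**Step 5: the forward walk.** The forward walk from the seed of avalanche $t$ visits at most $Jq$ nodes up to the end of avalanche $t'$. By Kolmogorov's inequality, it leaves the strip within its first $Jq$ moves with probability at most $Jq/\rho^2\le1/J$. Otherwise it meets $\mathcal D$, by Step 3. The Markov property gives
$$\zeta_t\le Jq+\frac1J\cdot\frac{q^2}4\le\frac{q^2}J.\qquad∎$$

### C.5. End of the proofs

*Proof of Proposition 3.5.* If $x_t$ is not central, then $\zeta_t\le x_t(q-x_t)\le q^2/J$. In all cases $\zeta_t\le q^2/4$. Lemmas C.3, C.4 and C.5 therefore give
$$\sum_{t<T}\zeta_t\le\frac{cq^2T}J+O(1)\le\frac{c\,|V_T|}J+O(1).\tag{C.3}$$

For $v\in V_T$, let $\pi(v)$ be the probability that the backward walk from $v$ reaches a source without meeting a good node, $v$ included. Earlier nodes have level at least $m(v)$. Stopping the martingale at the first good node or source yields
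$$\frac{H(v)}{m(v)}\ge\Big(1-\frac{67}J\Big)\big(1-\pi(v)\big).\tag{C.4}$$

A path with $r$ nodes from a source to $v$ has probability $2^{-r}$ for the backward walk from $v$. It has probability $2^{-(r-1)}$ for the forward walk from that source. Summing over the paths with no good node, we obtain
$$\sum_{v\in V_T}\pi(v)\le\frac12\sum_{t<T}\zeta_t+q^3,$$
where $q^3$ bounds the contribution of the chips present before avalanche $0$. With (C.3) and (C.4), this gives
$$\sum_{v\in V_T}\frac{H(v)}{m(v)}\ge\Big(1-\frac cJ\Big)|V_T|-O(1).$$

Since $\Phi$ decreases, (C.1) shows that $\Phi\le q^3m_t/12$ throughout avalanche $t$. Firing $v$ lowers $\Phi$ by $H(v)$, so it lowers $\log\Phi$ by at least $12H(v)/(q^3m(v))$. Each avalanche has at most $q^2/4$ steps, so for all $k$,
$$\log\Phi_k\le-\frac{12}{q^3}\Big(1-\frac cJ\Big)k+O(1).$$
The largest gap is at most $\Phi_k$, and $J=\lfloor q^{1/24}\rfloor$. This proves the proposition. ∎

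*Proof of Theorem 3.6.* By part 4 of Proposition 2.2, we may start from $\theta^0$. If $\Delta\le0$ at some iteration, then $K(\tau)$ is bounded. Otherwise every iteration updates a multiplier with the largest gap, and that gap is positive.

The vector $\gamma$ increases to a limit $\gamma^\infty\le\bar\gamma$. Its increments tend to zero, so all limiting gaps are nonpositive. Thus $S-\gamma^\infty$ is a convex minorant of $S$, which gives $\gamma^\infty\ge\bar\gamma$. Hence $\gamma^\infty=\bar\gamma$.

After finitely many iterations, every multiplier inside a block is therefore positive, and its gap stays nonnegative by Proposition 2.2. From then on, a block of length two is updated at most once. The updates in each $B\in\mathcal B$ form a greedy run of length $q_B$, or an initial part of one.

Every update before $K(\tau)$ has amount above $\tau$. By Proposition 3.5, the block $B$ has at most $\Lambda(q_B)\log(1/\tau)+O(1)$ such updates. Summing over the blocks completes the proof. ∎
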